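# CONVEX PROGRAMMING: STEP CONTROL MAKES THE DUAL ALGORITHM CONVERGE FOR TAME DUAL FUNCTIONS WITH LIPSCHITZ GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huard's dual algorithm [8] moves the multipliers of a convex program along the steepest feasible direction, and goes no farther than the first point where a positive multiplier vanishes. Its convergence was asserted for every dual function with bounded second derivatives. Recently it was proved, with exact line searches, for quadratic functions [10].

We show that the general assertion is false, and that no choice of step lengths can repair it. There is a smooth, strongly convex dual function of 6145 variables on which every feasible sequence of steps from a certain starting point jams. We then give a cap on the step length that leaves the direction unchanged. It ensures convergence whenever the dual function has a locally Lipschitz gradient and is tame (locally definable in an o-minimal structure). Tameness is automatic for polynomial or real analytic data. Among Denjoy–Carleman classes, in dimension at least 6145, step control can always succeed exactly when the class is quasianalytic.

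For almost every feasible right-hand side the convergence is eventually geometric, though no uniform bound on the number of iterations exists. A variant of the cap works on any polyhedron.

## I. Definitions and Properties

We keep the notation of [8], including the numbering of the three programs.

**PROBLEM 1:** Maximize $\phi_0(x)$ subject to $\phi_i(x)\ge0$, $i=1,\dots,m$.

The functions are concave and continuously differentiable, and the program is feasible. Write $\phi=(\phi_1,\dots,\phi_m)$.

**PROBLEM 3:** Given $\pi\ge0$, maximize $\psi(x,\pi)=\phi_0(x)+\pi\cdot\phi(x)$ over all $x$.

**Assumption 1:** Problem 3 has a solution $z(\pi)$ that depends continuously on $\pi\ge0$.

**PROBLEM 2:** Minimize $\theta(\pi)=\psi(z(\pi),\pi)$ over $\pi\ge0$.

The infimum $\theta^*$ is finite because Problem 1 is feasible. The inequality $\theta(\pi')\ge\psi(z(\pi),\pi')$ reads

$$\theta(\pi')\ge\theta(\pi)+(\pi'-\pi)\cdot\phi(z(\pi)).\tag{1}$$

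Hence $\theta$ is convex, with continuous gradient $\nabla\theta(\pi)=\phi(z(\pi))$. If $\hat\pi$ solves Problem 2, then $\phi(z(\hat\pi))\ge0$ and $\hat\pi\cdot\phi(z(\hat\pi))=0$, so $z(\hat\pi)$ solves Problem 1.

**Assumption 2:** Problem 2 has a solution.

**Assumption 3:** $\nabla\theta$ is locally Lipschitz on the orthant.

Assumption 2 will be used only where stated. Assumption 3 is weaker than its counterpart in [8], which requires a global constant $D$.

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^q$, called *definable* sets. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its members in $\mathbb R$ are finite unions of points and intervals [3]. A function is definable when its graph is.

**Assumption 4 (tameness):** The restriction of $\theta$ to each box $[0,r]^m$ is definable in some o-minimal structure.

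This can be checked on the data. For $\pi\in[0,r]^m$, Assumption 1 lets us restrict Problem 3 to a fixed compact box. So Assumption 4 holds if the restrictions of $\phi_0,\dots,\phi_m$ to compact boxes are definable in one structure. By [4], this covers semialgebraic data, real analytic data, and data defined by formulas involving polynomials, $\exp$ and $\log$. Assumptions 1 and 3 hold, for example, when $\phi_0$ is strongly concave.

We use two known facts about a fixed o-minimal structure.

**(F1)** *Cell decomposition* [3, Chapters 3, 4, 7].

- For a definable $G:\mathbb R^q\to\mathbb R$, the space splits into finitely many definable sets, on each of which $G$ agrees with a definable $C^1$ function given on an open superset.
- For a definable $A\subset\mathbb R^q\times\mathbb R$, the base splits into finitely many definable sets, over each of which $A$ is a finite union of graphs of definable functions and of bands, possibly unbounded, delimited by such graphs.
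- Definable sets are Borel, and their boundaries have empty interior.

**(F2)** *Lipschitz graphs* [9, §1]. Let $(B_p)_{p\in\mathbb R^q}$ be a definable family of subsets of $\mathbb R^n$ with empty interior. There are a constant $\Lambda$, finitely many orthogonal maps $O_j$, and definable functions $\xi_j(p,w)$, each $\Lambda$-Lipschitz in $w\in\mathbb R^{n-1}$, such that every $B_p$ is covered by the sets $\Gamma_{j,p}=O_j(\operatorname{graph}\xi_j(p,\cdot))$.

Fact (F2) is the L-regular decomposition with parameters, applied to cells of dimension less than $n$. The functions are extended to all of $\mathbb R^{n-1}$ by McShane's formula $\inf_{w'}(\xi_j(p,w')+\Lambda|w-w'|)$.

Tameness enters only through the next property. It is an auxiliary result, and we claim no novelty for it. See [11] for Hardy fields of definable differential equations, and [17] for non-oscillation of definable gradient systems. Parts (a) and (b) of the proof follow the classical way of enlarging a Hardy field [14].

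**THEOREM 1:** Let $V:\mathbb R^m\to\mathbb R^m$ be definable and Lipschitz, and let $\gamma'=V(\gamma)$. For every definable $G:\mathbb R^m\to\mathbb R$, the function $G(\gamma(t))$ is monotone and has constant sign on some interval $(0,\varepsilon)$.

**PROOF:** We work with germs at $0^+$. In this proof, "eventually" means for all small $t>0$.

Consider the sets of $C^1$ germs that contain $t$ and are closed under differentiation and under substitution into definable functions. The definable germs form such a set. By Zorn's lemma, fix a maximal one, $H$.

For a tuple $u$ from $H$ and a definable set $A$, the indicator $1_A(u)$ belongs to $H$, so it is eventually constant. Consequently the elements of $H$ are totally ordered by eventual comparison, and each is eventually monotone. It is therefore enough to show that $\gamma\in H^m$.

Call a curve $y$ *decided* if $1_A(u,y)$ is eventually constant for every definable $A$ and every tuple $u$ from $H$.

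(a) *If $y$ is decided and $y(t)=\int_0^tF(u,y)$, with $F$ definable and $u$ a tuple from $H$, then the components of $y$ belong to $H$.*

Let $G$ be definable and let $v$ be a tuple from $H$. By (F1), the curve $(v,y)$ eventually stays in a set where $G$ agrees with a definable $C^1$ function $\tilde G$. Applying this to $F$ shows that $y$ is $C^1$. Thus $G(v,y)$ is $C^1$, and its derivative $D\tilde G(v,y)(v',F(u,y))$ is a germ of the same form. By maximality, all the germs $G(v,y)$ belong to $H$.

(b) *If $w\in H$ is bounded, then $y=\int_0^tw$ belongs to $H$.*

For $v\in H$, the derivative of $y-v$ lies in $H$, so $y-v$ eventually has constant sign. By the second part of (F1), $y$ is decided, and (a) applies.

(c) *Let $F$ be definable and let $u$ be a tuple from $H$. Suppose that, eventually, $F(u(t),\cdot):\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and $F(u(t),0)$ is bounded. Put $\mathcal Py=\int_0^tF(u,y)$. Then the continuous solution of $y=\mathcal Py$ lies in $H^n$.*

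The solution exists by the contraction principle. We use induction on $n$, the case $n=0$ being empty.

Let $H_0$ be the set of $\eta\in H^n$ that tend to $0$. By (b), $\mathcal P$ maps $H_0$ into itself. For $\eta\in H_0$, the germ $r_\eta=|\mathcal P\eta-\eta|$ belongs to $H$ and tends to $0$, so it is eventually nondecreasing. We have

$$\sup_{(0,t]}|y-\eta|\le Lt\sup_{(0,t]}|y-\eta|+r_\eta(t),\qquad r_{\mathcal P\eta}(t)\le L\int_0^tr_\eta .$$

Hence, eventually,

$$|y-\eta|\le2r_\eta,\qquad r_{\mathcal P\eta}\le Lt\,r_\eta.\tag{2}$$

If $y$ is decided, apply (a). Otherwise, after enlarging the tuple $u$, there is a definable family $(A_p)$ such that both $y(t)\in A_{u(t)}$ and $y(t)\notin A_{u(t)}$ occur for arbitrarily small $t$. Cover the boundaries of the $A_p$ as in (F2).

Each $\eta\in H_0$ is eventually inside $A_u$ or eventually outside it. So the segment from $\eta(t)$ to $y(t)$ meets the boundary for arbitrarily small $t$. For some $j$, then, $\operatorname{dist}(\eta,\Gamma_{j,u})\le2r_\eta$ for arbitrarily small $t$. Both sides belong to $H$, so this inequality holds eventually, and therefore so does

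$$\operatorname{dist}(y,\Gamma_{j,u})\le4r_\eta .$$

The $r_\eta$ are totally ordered and there are finitely many $j$. Hence one $j$ satisfies the last inequality for every $\eta\in H_0$.

Change coordinates so that this $O_j$ is the identity, and write $\xi=\xi_j$. Let a tilde denote the first $n-1$ components. For every $\eta\in H_0$, eventually,

$$|y_n-\xi(u,\tilde y)|\le4(1+\Lambda)r_\eta .$$

In particular $\xi(u,0)\to0$. By the induction hypothesis, the solution of $w=\int_0^t\tilde F(u,w,\xi(u,w))$ lies in $H^{n-1}$. Thus $\zeta=(w,\xi(u,w))$ belongs to $H_0$. Moreover

$$|y-\zeta|\le(1+\Lambda)\big(|\tilde y-w|+4r_\eta\big),\qquad|\tilde y-w|\le L\int_0^t|y-\zeta| .$$

It follows that, eventually, $\sup_{(0,t]}|y-\zeta|\le8(1+\Lambda)r_\eta(t)$, and so

$$r_\zeta\le|\mathcal P\zeta-\mathcal Py|+|y-\zeta|\le16(1+\Lambda)r_\eta .$$

Take $\eta=\mathcal P\zeta$. The second inequality of (2) forces $r_\zeta=0$, and the first then gives $y=\zeta$. This proves (c).

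Finally, apply (c) to $y=\gamma-\gamma(0)$. ∎

## II. The Algorithm

Fix numbers $h,K,\tau>0$ and an integer $N\ge1$. Their values are arbitrary.

Write $\phi^k=\phi(z(\pi^k))$ and $\theta_k=\theta(\pi^k)$. We say that the index $i$ *switches* at iteration $k$ if $\phi_i^k$ is nonzero and has the sign opposite to that of the last nonzero term of $\phi_i^0,\dots,\phi_i^{k-1}$. In other words, constraint $i$ has passed from violated to slack, or conversely.

The iterations are grouped into *rounds*. Choose any $\pi^0\ge0$, open the first round, and set the *cap* equal to $h$.

① Solve Problem 3 at $\pi^k$ and put

$$g_i^k=\begin{cases}0&\text{if }\pi_i^k=0\text{ and }\phi_i^k>0,\\-\phi_i^k&\text{otherwise.}\end{cases}\tag{3}$$

If $g^k=0$, stop: $\pi^k$ solves Problem 2. Otherwise compute the largest feasible step

$$\rho_k=\min\{\pi_i^k/|g_i^k|:\ g_i^k<0\}\in(0,+\infty].\tag{4}$$

② If the current round already contains at least $N$ blocked steps (defined in ③), then for each index $i$ that switches at $k$, reduce the cap to $K|\phi_i^k|$ if it is larger. In every case, let $h_k$ be the current cap and put $\ell_k=\min(h_k,\rho_k)$.

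③ Choose $\lambda_k\in(0,\ell_k]$ by a line search and put $\pi^{k+1}=\pi^k+\lambda_kg^k$. The step is *blocked* if $\lambda_k=\rho_k$.

④ If the $\lambda_j$ of the current round add up to at least $\tau$, open a new round and reset the cap to $h$. Return to ①.

Formulas (3) and (4) are those of [8], with the sign of $g$ that is used in its convergence argument. The only new ingredient is the choice of the trial step $\ell_k$, and this choice is among those that [8] permits.

We require two properties of the line search. First, for some fixed $\sigma>0$,

$$\theta_k-\theta_{k+1}\ge\sigma\lambda_k|g^k|^2.\tag{5}$$

Second, for each bounded set there is a $\delta>0$ such that, whenever $\pi^k$ lies in that set,

$$\lambda_k\ge\min(\ell_k,\delta).\tag{6}$$

Under Assumption 3, both are obtained by fixing $\sigma\in(0,1)$ and halving $\ell_k$ until (5) holds.

**REMARK:** Huard's own search halves until $\theta$ decreases, halves once more, and keeps the better of the last two points. It also satisfies (5) and (6) when $\nabla\theta$ has a global Lipschitz constant $D$. To see this, put $q(\lambda)=\theta(\pi^k+\lambda g^k)-\theta_k$, so that $q'(\lambda)\le-(1-D\lambda)|g^k|^2$.

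If $\ell_k\le1/D$, then $\lambda_k=\ell_k$ and (5) holds with $\sigma=1/2$. Otherwise the first successful trial $\mu$ is at least $1/D$, so $\lambda_k\ge1/(2D)$. Since $q$ is convex and $q(\mu)<0$,

$$q(\lambda_k)\le q(\mu/2)\le\tfrac12q\big(\tfrac1{2D}\big)\le-\tfrac3{16D}|g^k|^2 .$$

Thus $\sigma=\min\{1/2,\,3/(16Dh)\}$ serves in both cases.

## III. Convergence

From now on we consider runs that do not stop. Put $t_k=\lambda_0+\dots+\lambda_{k-1}$.

**THEOREM 2:** Under Assumptions 1, 3 and 4, we have $t_k\to\infty$ and $\theta_k\to\theta^*$. If Assumption 2 also holds, then $\pi^k$ converges to a solution $\hat\pi$ of Problem 2, $z(\pi^k)$ converges to a solution of Problem 1, and

$$\theta_k-\theta^*\le\frac{|\pi^0-\hat\pi|^2+(h/\sigma)(\theta_0-\theta^*)}{2t_k}\qquad(k\ge1).\tag{7}$$

**PROOF:** We distinguish two cases. The first is handled by a standard argument [8, 2]. The second will be shown to be impossible.

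**CASE 1:** $\sum\lambda_k=\infty$.

For every $\pi\ge0$, formula (3) gives $(g^k+\phi^k)\cdot(\pi^k-\pi)\le0$. With (1), this yields

$$g^k\cdot(\pi^k-\pi)\le\theta(\pi)-\theta_k.\tag{8}$$

Using (5) and $\lambda_k\le h$, we obtain

$$|\pi^{k+1}-\pi|^2\le|\pi^k-\pi|^2-2\lambda_k(\theta_k-\theta(\pi))+\frac h\sigma(\theta_k-\theta_{k+1}).\tag{9}$$

Since $\theta_k$ decreases, summation gives

$$2t_k(\theta_k-\theta(\pi))\le|\pi^0-\pi|^2+\frac h\sigma(\theta_0-\theta^*).$$

Hence $\theta_k\to\theta^*$, and (7) holds for every solution $\hat\pi$.

If $\pi$ is a solution, (9) shows that $|\pi^k-\pi|^2+(h/\sigma)\theta_k$ is nonincreasing, so $|\pi^k-\pi|$ converges. Under Assumption 2 the sequence therefore has a cluster point $\hat\pi$, which is a solution. Taking $\pi=\hat\pi$ shows that $\pi^k\to\hat\pi$. Assumption 1 then gives $z(\pi^k)\to z(\hat\pi)$.

**CASE 2:** $\sum\lambda_k<\infty$.

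By (5), $\sum\lambda_k|g^k|^2<\infty$. The Cauchy–Schwarz inequality gives $\sum\lambda_k|g^k|<\infty$, so $\pi^k$ converges to a point $\bar\pi$. Some round never ends, so $h_k$ is nonincreasing for large $k$. Since $\lambda_k\to0$, property (6) gives $\lambda_k=\min(h_k,\rho_k)$ for large $k$.

There must be infinitely many blocked steps or infinitely many reductions of the cap, for otherwise $\lambda_k$ would end up equal to a positive constant. In either event, the rule in ② is in force for all large $k$.

Put $T_k=\sum_{j\ge k}\lambda_j$. The following lemma compares the iterates with a curve run backward from $\bar\pi$.

**LEMMA:** Let $P$ and $P'\ne0$ be orthogonal projectors such that $|g^k+P\phi^k|\le|P'\phi^k|$ for large $k$. Then there are a unit vector $c$ in the range of $P'$, a Lipschitz function $\alpha\ge0$, a constant $C$ and numbers $\varepsilon_k\to0$ such that, for large $k$,

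$$|P'\phi^k-\alpha(T_k)c|\le\varepsilon_k\alpha(T_k)+CT_kh_k.\tag{10}$$

Moreover, $\alpha(s)\le2\alpha(t)$ whenever $0\le s\le t$ and $t$ is small.

*Proof of the lemma.* Let $Q$ be a box $[0,r]^m$ containing all the iterates, and put $\Phi=\nabla\theta\circ\operatorname{proj}_Q$. This map is definable, bounded, and Lipschitz with some constant $D$. Define

$$\gamma'=P\Phi(\gamma),\qquad\gamma(0)=\bar\pi,\qquad a=P'\Phi(\gamma),\qquad\alpha=|a| .$$

By Theorem 1, $\alpha$ is monotone near $0$. The inequality $\alpha(s)\le2\alpha(t)$ follows from this if $\alpha(0)=0$, and from continuity otherwise.

If $\alpha$ vanishes near $0$, let $c$ be any unit vector in the range of $P'$. Otherwise $\alpha(t)>0$ for small $t>0$. The components of $a/\alpha$ are then monotone by Theorem 1, and we let $c$ be the limit of $a/\alpha$ at $0$.

Put $e_k=|\pi^k-\gamma(T_k)|$ and $E_k=\sup_{j\ge k}e_j$. We have

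$$\pi^k-\gamma(T_k)=-\sum_{j\ge k}\int_{T_{j+1}}^{T_j}\big[g^j+P\Phi(\gamma(t))\big]\,dt .$$

With $C_1=D\sup|\Phi|$, the norm of the $j$-th integrand is at most

$$|P'\phi^j|+|\phi^j-\Phi(\gamma(t))|\le\alpha(T_j)+2De_j+C_1\lambda_j .$$

For large $k$ and all $j\ge k$ we have $\lambda_j\le h_k$. Therefore

$$E_k\le T_k\big(2\alpha(T_k)+2DE_k+C_1h_k\big).$$

Once $4DT_k\le1$, this gives $E_k\le2T_k(2\alpha(T_k)+C_1h_k)$. Since $|P'\phi^k-a(T_k)|\le DE_k$, inequality (10) follows. This proves the lemma.

Now let $I$ be the set of indices that switch infinitely often, and let $i\notin I$. From some iteration on, one of two things happens.

- We always have $\phi_i^k\le0$. Then $g_i^k=-\phi_i^k\ge0$.
- We always have $\phi_i^k\ge0$. Then either $\pi_i^k$ remains positive and $g_i^k=-\phi_i^k$, or $\pi_i^k$ reaches zero and stays there, with $g_i^k=0$.

So an index outside $I$ blocks only finitely many steps and causes only finitely many reductions of the cap. It follows that $I\ne\emptyset$.

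Let $J$ be the set of $i\notin I$ such that $g_i^k=-\phi_i^k$ for all large $k$. Let $P$ and $P'$ be the coordinate projectors for $J$ and $I$. Since $|g_i^k|\le|\phi_i^k|$, the lemma applies. Choose $i\in I$ with $c_i\neq0$. By (10), for all large $k$,

$$\operatorname{sign}(c_i)\,\phi_i^k\ge-CT_kh_k .$$

The switches of $i$ alternate in sign. Hence infinitely many of them have $\operatorname{sign}(c_i)\phi_i^k<0$. At these iterations, rule ② gives

$$0<|\phi_i^k|\le CT_kh_k\le CKT_k|\phi_i^k| .$$

This contradicts $T_k\to0$, so Case 2 cannot occur. ∎

The bound (7) is expressed in terms of $t_k$. For almost all programs we also get a rate in terms of $k$. The genericity argument is of a known kind; compare [5].

**THEOREM 3:** Let Assumptions 1, 3 and 4 hold, and replace the constraints by $\phi(x)-b\ge0$. For Lebesgue-almost every $b$ for which they are feasible, every run has only finitely many blocked steps and reductions of the cap. Moreover, the multipliers converge geometrically in $k$ to a dual solution, and the dual gap tends to zero geometrically.

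**PROOF:** The dual function becomes $\theta^b(\pi)=\theta(\pi)-b\cdot\pi$, and the three assumptions are preserved. The feasible $b$ form a convex set, so we may discard its boundary. In its interior the constraints can be satisfied strictly. Hence $\theta^b$ is coercive on the orthant, and it attains its minimum $v(b)$.

The function $v$ is concave, and $-\hat\pi$ is a supergradient of $v$ at $b$ for every minimizer $\hat\pi$. By Alexandrov's theorem, for almost every $b$ the minimizer is unique, and there is a $C>0$ such that $v(b+w)\ge v(b)-\hat\pi\cdot w-C|w|^2$ for small $w$. Insert $w=(\pi-\hat\pi)/(2C)$ in the inequality $\theta^b(\pi)\ge v(b+w)+w\cdot\pi$. For $\pi\ge0$ near $\hat\pi$ we get

$$\theta^b(\pi)-v(b)\ge|\pi-\hat\pi|^2/(4C).\tag{11}$$

Put $y=\hat\pi-\nabla\theta^b(\hat\pi)$. By complementarity, $b=\nabla\theta(y^+)-y^-$. The right side is a locally Lipschitz function of $y$, so it maps the coordinate hyperplanes to a null set. Thus, for almost every $b$, each index satisfies $\hat\pi_i>0$ or $\partial_i\theta^b(\hat\pi)>0$.

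By Theorem 2, $\pi^k\to\hat\pi$ and every round ends. From some iteration on, an index of the first kind never blocks, and an index of the second kind blocks at most once. So for large $k$ no step is blocked, $h_k=h$, and (6) gives $\lambda_k\ge\min(h,\delta)$.

Let $\Delta_k=\theta^b(\pi^k)-v(b)$. By (8) and (11), $\Delta_k\le4C|g^k|^2$ for large $k$. Then (5) gives

$$\Delta_{k+1}\le\Big(1-\frac{\sigma\min(h,\delta)}{4C}\Big)\Delta_k ,$$

and (11) transfers the geometric decay to $|\pi^k-\hat\pi|$. ∎

## IV. Remarks

**1) Relation to Other Algorithms:** The direction (3) is the steepest feasible direction of Zoutendijk [16]. Wolfe [15] studied its convergence and gave the classical example of jamming, in which the gradient is not Lipschitz.

The usual remedies either alter the direction [16, 6] or bend the search path at the boundary [12, 1]. They need no tameness, and we do not claim that the present algorithm is faster than they are. Our results concern what can be achieved while keeping both the direction (3) and the bound (4).

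For that question, the closest result known to us is due to Langlois, Onwunta and Darbon [10]. They prove convergence for convex quadratic functions on polyhedra, with a linear rate under strict complementarity, and they need no cap. Theorem 2, and Theorem 5 below, pass from quadratics to all tame convex functions with locally Lipschitz gradient, at the price of the cap. They make no assertion about the uncapped iteration.

**2) On Assumption 4:** Smoothness cannot replace tameness, and the boundary can be located exactly.

Let $1\le M_0\le M_1\le\cdots$, with $M_r/r!$ logarithmically convex. The Denjoy–Carleman class $C\{M\}$ consists of the smooth functions on $\mathbb R^m$ whose partial derivatives of every order $r$ are bounded on each compact set by $A^{r+1}M_r$, for some $A$ depending on the function and the set. The class is *quasianalytic* when $\sum M_r/M_{r+1}=\infty$. For instance, $M_r=r!$ gives the analytic functions, while $M_r=(r!)^2$ gives a class that is not quasianalytic.

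**THEOREM 4:** Suppose that $\sum M_r/M_{r+1}<\infty$, $m\ge6145$ and $0<\varepsilon\le1/16$. There are a program, with linear constraints and a smooth strongly concave objective, and a point $\pi^0\ge0$ with the following properties.

(i) The dual function belongs to $C\{M\}$, and its Hessian is everywhere within $\varepsilon$ of the identity. Assumptions 1, 2 and 3 hold, the last with a global constant.

(ii) Every sequence $\pi^{k+1}=\pi^k+\lambda_kg^k$ with $0\le\lambda_k\le\rho_k$ satisfies $\theta(\pi^k)\ge\theta^*+3$ for all $k$.

**PROOF:** Take $m=3\cdot2048+1=6145$. Further variables can be added with terms $\pi_i^2/2$ and initial value zero.

Write $\pi=(y,s)$, where $y$ consists of three groups $(y_{p,i})_{1\le i\le2048}$, indexed by $p$ modulo 3. The variable $s$ has to travel from $0$ to about $7/2$. The three groups will take turns keeping $\rho_k$ so small that $s$ never reaches $1$.

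*Cutoff functions.* Let $a_0\ge a_1\ge\dots>0$ be summable. By [7, Theorem 1.3.5], there is a smooth probability density supported in $[0,\sum a_r]$ whose $r$-th derivative is bounded by $2^r/(a_0\cdots a_r)$.

Take $a_r=\min(\delta,M_r/M_{r+1})$. The sum tends to zero with $\delta$, and $a_r=M_r/M_{r+1}$ for all but finitely many $r$. By convolving with indicators of intervals, we get cutoff functions with values in $[0,1]$ that equal $1$ on any prescribed compact interval and are supported in any prescribed neighborhood of it. Their $r$-th derivatives are bounded by $A2^rM_r$, where $A$ depends on the cutoff but not on $r$.

*The program.* For $j\ge0$, let $S_j=[1-2^{-j},\,1-2^{-j-1})$, an interval of length $d_j=2^{-j-1}$. Choose the following functions.

- A cutoff $\beta_j$ equal to $1$ on the middle quarter of $S_j$ and supported in its middle half. Put $\beta_{-1}=0$.
- A cutoff $\kappa_j$ equal to $1$ on $S_j$ and supported within distance $d_j/16$ of $S_j$.
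- A function $\chi(t)$ equal to $t$ times a cutoff that is $1$ on $[-2,2]$.

Put

$$f_{j,i}=\frac i{64}\beta_{j-1}-\kappa_j-4096\,\beta_{j+1}.$$

The supports of the three terms are disjoint and occur in this order. For $s\ge0$ they lie in $S_{j-1}\cup S_j\cup S_{j+1}$, where $S_{-1}=\emptyset$. Define

$$R=\sum_{j\ge0}\omega_j\sum_{i=1}^{2048}\chi(y_{j,i})f_{j,i}(s),\qquad\theta=\tfrac12|y|^2+\tfrac12\big(s-\tfrac72\big)^2-R .$$

Logarithmic convexity gives $M_rM_{r'}\le M_0M_{r+r'}$. Hence the derivatives of order $r$ of the $j$-th inner sum are bounded on $\mathbb R^m$ by $A_j4^rM_r$, for some $A_j$. Choose $\omega_j\in(0,1/16]$ with $\sum\omega_jA_j$ sufficiently small. Then $R\in C\{M\}$, and $|R|$, $|\nabla R|$ and $\|\nabla^2R\|$ are at most $\varepsilon$ everywhere.

Let $\phi_i(x)=x_i$ and $\phi_0(x)=\min_{\pi\in\mathbb R^m}(\theta(\pi)-\pi\cdot x)$. By Legendre duality, $\phi_0$ is smooth and strongly concave, the dual function is $\theta$, and $z(\pi)=\nabla\theta(\pi)$. This proves (i).

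*The iterates.* Start from $s_0=0$ and $y_{0,i}=\omega_0\,i\,d_0/64$, with the other two groups equal to zero. While $0\le s_k<1$, the last component of $g^k$ lies in $[2,4]$, so

$$2\lambda_k\le s_{k+1}-s_k\le4\lambda_k .$$

We prove by induction on $k$ that

$$s_k\in S_j\ \text{ for some }j,\qquad\text{and}\qquad\rho_k\le d_j/64.\tag{12}$$

Assume (12) for all iterations before $k$. An earlier step that starts in $S_q$ increases $s$ by at most $d_q/16$. So no interval has been skipped, and $s_k$ lies in some $S_j$. Also $\sum_{l<k}\lambda_l\le1/2$, whence $\prod_{l<k}(1-\lambda_l)\ge1/2$.

For $q<j$, the steps starting in the middle quarter of $S_q$ cover a distance of at least $3d_q/16$. Those starting in its middle half cover at most $9d_q/16$. Therefore

$$d_q/32\le\sum_{l<k}\lambda_l\beta_q(s_l)\le d_q/2\qquad(q<j).\tag{13}$$

Let *stage* $q$ run from the first iterate in $S_{q-1}$ (from iterate $0$ if $q=0$) to the first iterate beyond $S_{q+1}$, as far as these occur by iteration $k$. During stage $q$, define

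$$\begin{aligned}X_{l+1}&=(1-\lambda_l)X_l+\lambda_l\beta_{q-1}(s_l)/64,\\ Y_{l+1}&=(1-\lambda_l)Y_l+\lambda_l(\kappa_q+4096\beta_{q+1})(s_l).\end{aligned}$$

Both start from zero, except that $X$ starts from $d_0/64$ in stage $0$. From (13) and the bound on the product, we get three estimates.

- Throughout the stage, $X_l\le d_q/64$.
- Once $s_l$ has reached $S_q$, we have $X_l\ge d_q/2048$.
- At the first iterate beyond $S_{q+1}$, we have $Y_l\ge64d_{q+1}=32d_q\ge2048X_l$.

We claim that, throughout stage $q$,

$$y^l_{q,i}=\omega_q\,[\,iX_l-Y_l\,]^+\qquad(1\le i\le2048).\tag{14}$$

Suppose that (14) holds at an iteration $l$ of the stage other than its last. Then $y^l_{q,i}\le32\omega_qd_q\le1$, so $\chi'(y^l_{q,i})=1$. Since $\lambda_l\le\rho_l$, formula (3) gives

$$y^{l+1}_{q,i}=\big[(1-\lambda_l)y^l_{q,i}+\lambda_l\omega_qf_{q,i}(s_l)\big]^+ .$$

If $iX_l\ge Y_l$, this is (14) at $l+1$. If $iX_l<Y_l$, then $Y_l>0$, so $s_l$ has passed the support of $\beta_{q-1}$ and $f_{q,i}(s_l)\le0$. In that case both sides of (14) vanish at $l+1$.

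It remains to check (14) at the start of each stage. For $q=0,1,2$ it follows from the choice of $\pi^0$, since group 2 does not move while $s\in S_0$. By (14) and the third estimate, group $q$ vanishes at the end of stage $q$, which is the start of stage $q+3$. The claim follows by induction on $q$.

Now consider stage $j$ at iteration $k$. The steps that have contributed to $Y_k$ cover a distance of at most $17d_j/16$. Hence

$$Y_k\le17d_j/32<2048X_k .$$

Let $i$ be the least positive integer with $iX_k>Y_k$. Then $i\le2048$ and

$$0<y^k_{j,i}\le\omega_jX_k\le\omega_jd_j/64 .$$

Since $f_{j,i}(s_k)=-1$, the corresponding component of $g^k$ is $-y^k_{j,i}-\omega_j$. Thus $\rho_k\le d_j/64$, which completes the proof of (12).

Consequently $s_k<1$ and $\theta(\pi^k)\ge25/8-\varepsilon$ for all $k$. On the other hand, $\theta^*\le\theta(0,7/2)\le\varepsilon$. This proves (ii). ∎

Theorem 4 contradicts the convergence statement of [8]. The step that fails there is inequality (28). It bounds a component of the gradient by $D$ times the corresponding multiplier, although the other multipliers are moving too.

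**COROLLARY:** Let $m\ge6145$. The following statements are equivalent.

(a) For every feasible program that satisfies Assumption 1 and has its dual function in $C\{M\}$, and for every $\pi^0\ge0$, some choice of steps $0\le\lambda_k\le\rho_k$ along the directions (3) gives $\theta(\pi^k)\to\theta^*$.

(b) The class $C\{M\}$ is quasianalytic.

When (b) holds, the algorithm of Section II supplies such steps, for every $m$.

**PROOF:** Theorem 4 shows that (a) implies (b). If (b) holds, the restrictions of members of $C\{M\}$ to compact boxes are definable in an o-minimal structure [13]. Assumptions 3 and 4 then hold, and Theorem 2 applies. ∎

**3) On the Number of Iterations:** In the construction above, keep only the terms $j\le j_0$ and use piecewise polynomial cutoffs of class $C^2$. Then $\theta$ is semialgebraic, and the proof of (12) remains valid until $s_k$ leaves $S_{j_0}$. No interval is skipped, so the gap is at least $3$ for at least $j_0$ iterations, whatever the steps.

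Hence, even for tame functions, no step rule can have an iteration bound that depends only on the accuracy, the dimension, the bounds on the Hessian and a bound on the initial distance to the solution. This is why (7) is stated in terms of $t_k$, and why Theorem 3 is asymptotic.

**4) On General Linear Constraints:** The orthant can be replaced by any nonempty polyhedron $\Pi$, given by finitely many inequalities $a_i\cdot\pi\ge b_i$. No independence of the $a_i$ is required.

Let $\phi^k=\nabla\theta(\pi^k)$. Let $g^k$ be the Euclidean projection of $-\phi^k$ on the cone of feasible directions at $\pi^k$, and let $\rho_k$ be the largest feasible step. Say that constraint $i$ is *released* at $k$ if it is active at $\pi^k$ and $a_i\cdot g^k>0$. In ②, use released constraints in place of switching indices, and $K(a_i\cdot g^k)^2$ in place of $K|\phi_i^k|$.

**THEOREM 5:** Let $\theta$ be convex and bounded below on $\Pi$, with a locally Lipschitz gradient on a neighborhood of $\Pi$. Suppose that the restriction of $\nabla\theta$ to each compact polytope in $\Pi$ is definable in some o-minimal structure. Then, from any $\pi^0\in\Pi$, we have $t_k\to\infty$ and $\theta_k\to\theta^*=\inf_\Pi\theta$. If the infimum is attained, then $\pi^k$ converges to a minimizer and (7) holds.

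**PROOF:** Case 1 of Theorem 2 is unchanged, because $-\phi^k-g^k$ is normal to $\Pi$ at $\pi^k$. Suppose that $\sum\lambda_k<\infty$. The opening observations of Case 2 and the lemma remain valid, with $Q$ the intersection of $\Pi$ and a large box.

Let $I$ be the set of constraints released infinitely often. They are all active at $\bar\pi$. Every other constraint is, from some iteration on, always active or always inactive; let $Z$ be the set of those that are always active. If $I$ were empty, there would be only finitely many blocked steps and reductions of the cap. So $I\neq\emptyset$. Put

$$W=\{v:a_i\cdot v=0\ \ (i\in Z)\},\qquad W_0=\{v\in W:a_i\cdot v=0\ \ (i\in I)\},\qquad W_1=W\cap W_0^\perp .$$

Let $P$ and $P'$ project on $W_0$ and $W_1$, and put $v^k=-P'\phi^k$. Let $\mathcal C_k$ be the cone of those $v\in W_1$ with $a_i\cdot v\ge0$ for all $i\in I$ active at $\pi^k$. For large $k$ we have $g^k\in W$, and hence

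$$g^k=-P\phi^k+\operatorname{proj}_{\mathcal C_k}v^k .$$

Since releases keep occurring, $P'\ne0$, and the lemma applies. Change the sign of $c$ and write $\alpha_k=\alpha(T_k)$. Then

$$|v^k-\alpha_kc|\le\varepsilon_k\alpha_k+CT_kh_k.\tag{15}$$

At a late release of constraint $i$ we have $v^k\ne0$ and $h_k\le K|a_i|^2|v^k|^2$. The $v^k$ are bounded and $T_k\to0$. So (15) gives, along the iterations with a release,

$$0<|v^k|\le2\alpha_k,\qquad h_k=O(\alpha_k^2),\qquad v^k/\alpha_k\to c.\tag{16}$$

We next show that $c\in\mathcal C_k$ for all large $k$. Let $\mathcal C_k'$ be the cone in $W_1$ defined by the constraints of $I$ that are active at both $\pi^k$ and $\pi^{k+1}$. It contains $\mathcal C_k$ and $\mathcal C_{k+1}$.

The vector $v^k$ has the same projection on $\mathcal C_k$ and on $\mathcal C'_k$, because the omitted inequalities are strict at that projection. For large $k$ the same is true of $c$. Indeed, without a release the two cones coincide. With a release, we use (16) and pass to the limit along the releases that share the same pair of cones; there are only finitely many pairs.

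Put $d^k=\operatorname{proj}_{\mathcal C_k}c$. Since $d^{k+1}\in\mathcal C_k'$, we have $|c-d^{k+1}|\ge|c-d^k|$, with equality only if $d^{k+1}=d^k$. There are finitely many cones, so $d^k$ equals a fixed vector $d$ for large $k$. The optimality conditions for the projection give

$$d-c=\sum_{i\in I}\mu_iP'a_i,\qquad\mu_i\ge0 .$$

For every large $k$, the vector $d-c$ has a nonnegative product with each element of $\mathcal C_k$, and this cone contains $\pm P'(\pi^k-\bar\pi)$. Hence

$$\sum_{i\in I}\mu_i(a_i\cdot\pi^k-b_i)=0 .$$

Each constraint of $I$ is inactive infinitely often, so all the $\mu_i$ vanish. Thus $c=d\in\mathcal C_k$ for large $k$.

It follows that $a_i\cdot c\ge0$ for every $i\in I$. Since $c\notin W_0$, some $i\in I$ has $a_i\cdot c=2\nu>0$. Projections are nonexpansive, so (15) gives

$$a_i\cdot g^j\ge\nu\alpha_j-C'T_jh_j$$

for large $j$, with a constant $C'$. Sum these inequalities, with weights $\lambda_j$, from a late iteration $k$ at which $i$ is released:

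$$0=a_i\cdot(\bar\pi-\pi^k)\ge\frac\nu2\int_0^{T_k}\alpha(t)\,dt-C'T_k^2h_k .$$

Let $L>0$ be a Lipschitz constant of $\alpha$. The integral is at least $\frac12\alpha_k\min\{T_k,\alpha_k/(2L)\}$, which is at least a positive constant times $T_k\alpha_k^2$. By (16), the last term is $O(T_k^2\alpha_k^2)$. Since $\alpha_k>0$ and $T_k\to0$, this is a contradiction. ∎
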